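\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Zubov's Equation Across the Boundary of the Domain of Attraction:\\
Sharp Regularity and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smoothness of the solution $W$ of Zubov's equation
$DW\cdot f=-\omega\,\psi(W)(1-W)$ across the boundary of the domain of attraction.
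Liu, Meng, Fitzsimmons, and Zhou proved that $W$ is $C^1$ away from this boundary.
For smooth data and a bounded domain of attraction of an exponentially stable equilibrium, we prove that $W\in C^s(\R^n)$ for every $s<\psi(1)/\Lambda$.
Here $\Lambda$ is the supremum, over ergodic measures on the boundary, of the top Lyapunov exponent divided by the mean of $\omega$.
We also prove an upper bound on the smoothness, valid for almost every cost $\omega$.
The two bounds coincide, in every dimension, when the boundary dynamics are hyperbolic, transversal, and without cycles.
A modified equation has a $C^\infty$ solution for all values of its parameter.
Finally, we remove the monotonicity and Lipschitz hypotheses from the known uniqueness theorem and identify the largest range in which uniqueness holds.
We compute the exact exponent for the Van der Pol equation and for a two-machine power system.
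\end{abstract}

\section{Introduction}

The domain of attraction $\D$ of a stable equilibrium describes the disturbances from which a nonlinear system recovers. Zubov's method \cite{zubov} represents it as $\{W<1\}$, where $W$ solves a first-order partial differential equation (PDE). This solution has been approximated by polynomials \cite{jones}, by physics-informed neural networks \cite{liu}, and by iterating learned Koopman-type operators \cite{meng,tang}. Since $\D$ is unknown, these methods work on sets that meet $\partial\D$. The smoothness that matters for approximation is therefore the smoothness of $W$ \emph{across} $\partial\D$.

Our starting point is the main theorem of Liu, Meng, Fitzsimmons, and Zhou \cite[Theorem~2]{liu} on the equation $DW\cdot f=-\omega\psi(W)(1-W)$. It gives uniqueness of viscosity solutions on a bounded set under three conditions: $\omega$ is locally Lipschitz, values are prescribed on the whole boundary, and solutions range in an interval where $(1-w)\psi(w)$ decreases. It also shows that $W$ is locally Lipschitz or $C^1$ on $\R^n\setminus\partial\D$. A scalar example in that paper shows that both regularity properties can fail on $\partial\D$.

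The closest results that include $\partial\D$ are sufficient conditions for Lipschitz continuity. Camilli, Gr\"une, and Wirth \cite{camilli}, who also allow perturbations, and Jones and Peet \cite[Proposition~1]{jones} prove it when the cost outside a small ball exceeds a global bound on the derivatives of $f$, with a further condition near the origin. Meng, Zhou, and Liu \cite{meng} treat viscosity solutions for constant $\psi$. Tang \cite{tang} proves uniqueness of the fixed point of the associated operator, and error bounds for its estimation, when the cost is large. Liu \cite{liu26} gives error bounds for the Lyapunov equation. Inside $\D$, higher smoothness is known for Lyapunov functions \cite{giesl} and Koopman eigenfunctions \cite{kvalheim}. Netto et al.\ \cite{netto} explain the blow-up of such eigenfunctions at $\partial\D$ by the time spent near a saddle. We know of no earlier result that determines the order of smoothness of $W$ on $\R^n$ for a general class of systems.

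The main result of this paper (Theorem~\ref{thm:reg}) places this order between two numbers defined by the dynamics on $\partial\D$. The lower bound holds for every cost. It needs no hyperbolicity and no regularity of $\partial\D$. The upper bound holds for almost every cost, and for every cost in some important cases. The bounds agree for hyperbolic and transversal boundary dynamics without cycles, including chaotic dynamics (Proposition~\ref{prop:hyp}). Thus a smooth $\psi$ typically gives only finitely many derivatives. In contrast, a logarithmically unbounded $\psi$ makes $W$ as smooth as the data (Proposition~\ref{prop:smooth}). We also prove uniqueness for continuous $\omega$, without monotonicity, and with boundary values only where trajectories exit (Theorem~\ref{thm:unique}).

Several ideas come from elsewhere. Regularity thresholds given by ratios of growth rates are familiar for invariant sections and graphs \cite{hps,stark} and for transport equations over Anosov flows \cite{gl}. Their generic optimality for Anosov splittings is due to Hasselblatt \cite{hasselblatt}. We use Schreiber's theorem \cite{schreiber} to pass from invariant measures to uniform estimates. Our meaning of ``almost every cost'' follows the idea of prevalence \cite{hsy}, and Proposition~\ref{prop:hyp} adapts an argument of Chiang, Hirsch, and Wu \cite{chw}. For the upper bound we compare finitely many costs on a short segment. If all their solutions were too smooth, their Taylor polynomials would force distinct exponentials to be almost linearly dependent.

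\textbf{Notation:} $\abs{\cdot}$ is the Euclidean norm, $\norm{\cdot}$ an operator norm, and $D^k$ the $k$th derivative. For an integer $m\ge0$ and $0<\gamma<1$, the class $C^{m+\gamma}$ consists of $C^m$ functions whose $m$th derivatives are locally $\gamma$-H\"older. Positive constants $c,C$ may change from line to line. For $a>0$ we set $a/0=\infty$ and $a/\infty=0$.

\section{Problem Formulation}

Let $\phi_t$ be the local flow of
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is locally Lipschitz and the origin is asymptotically stable, with domain of attraction $\D$. For a cost $\omega:\R^n\to\R$, put
\[
A_t(x)=\int_0^t\omega(\phi_u(x))\,du,\qquad V(x)=\lim_{t\to\infty}A_t(x)\quad(x\in\D),
\]
and let $V=\infty$ outside $\D$.

\begin{assumption}\label{as:omega}
The cost $\omega$ is continuous, vanishes at the origin, and has a positive lower bound outside each neighborhood of the origin. Moreover, $V(x)\to0$ as $x\to0$, and solutions starting on $\partial\D$ exist for all $t\ge0$.
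\end{assumption}

This is \cite[Assumption~1]{liu}, where forward existence is implicit. Under it, $V$ is finite and continuous on $\D$ and tends to infinity at each point of $\partial\D$ \cite[Proposition~1]{liu}. We write Zubov's equation as
\begin{equation}\label{eq:zubov}
-\omega\,G(W)-DW\cdot f=0 .
\end{equation}

\begin{assumption}\label{as:G}
The function $G:\R\to\R$ is continuous, positive on $[0,1)$, and negative on $(1,\infty)$, and $\int_0^1dw/G(w)=\infty$.
\end{assumption}

In \cite{liu}, $G(w)=(1-w)\psi(w)$ with $\psi$ locally Lipschitz and positive on $[0,\infty)$, which is a special case. Let $w_-$ be the largest negative zero of $G$, with $w_-=-\infty$ if there is none. Define
\[
B(w)=\int_0^w\frac{dv}{G(v)}\quad(w_-<w<1),\qquad \beta=B^{-1},
\]
and
\begin{equation}\label{eq:W}
W=\beta\circ V\ \text{ on }\D,\qquad W=1\ \text{ on }\R^n\setminus\D .
\end{equation}
Then $W$ is continuous and $\D=\{W<1\}$. We ask when \eqref{eq:zubov} determines $W$, and for which $s$ we have $W\in C^s(\R^n)$.

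\section{PDE Characterization and Regularity of Lyapunov Functions}

\subsection{Lyapunov equation}

The function $V$ solves the Lyapunov equation $DV\cdot f=-\omega$ on $\D$. We first bound the growth of its derivatives near $\partial\D$.

\begin{assumption}\label{as:f}
For some $r\in\{1,2,\dots,\infty\}$, both $f$ and $\omega$ are $C^r$. The origin is exponentially stable, and every bounded subset of $\D$ has a bounded forward orbit.
\end{assumption}

The last condition is automatic if $\D$ is bounded. It also holds in Example~\ref{ex:power}.

Let $\M$ be the set of ergodic invariant probability measures of \eqref{eq:sys} with compact support in $\partial\D$. For $\mu\in\M$, define
\[
\lambda(\mu)=\lim_{t\to\infty}\frac1t\int\log\norm{D\phi_t}\,d\mu,\qquad
\bar\omega(\mu)=\int\omega\,d\mu,\qquad
L(\mu)=\frac{\lambda(\mu)}{\bar\omega(\mu)},
\]
and set
\begin{equation}\label{eq:Lambda}
\Lambda=\sup\big(\{0\}\cup\{L(\mu):\mu\in\M\}\big).
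\end{equation}
Here $\lambda(\mu)$ is the top Lyapunov exponent. At an equilibrium it is the largest real part of an eigenvalue of $Df$, and on a periodic orbit it is the largest real part of a Floquet exponent. Thus $\Lambda$ measures expansion on $\partial\D$ per unit of cost.

\begin{proposition}\label{prop:V}
Let Assumptions \ref{as:omega} and \ref{as:f} hold. Then $V\in C^r(\D)$. For each closed ball $K$ there is a finite number $\Lambda_K\in[0,\Lambda]$ such that, for every $L>\Lambda_K$ and every integer $1\le k\le r$,
\begin{equation}\label{eq:DV}
\norm{D^kV}\le C\,e^{kLV}\quad\text{on }K\cap\D,
\end{equation}
where $C$ depends on $K$, $L$, and $k$. If $r=1$ and $\omega$ is only locally Lipschitz, then $V$ is locally Lipschitz on $\D$, and its pointwise Lipschitz constant is at most $Ce^{LV}$ on $K\cap\D$.
\end{proposition}

The proof is in Appendix~\ref{app:V}. For a converse, the expansion recorded by $\mu$ has to be visible from inside $\D$.

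\begin{definition}
A measure $\mu\in\M$ is \emph{exposed} if, for each $z$ in a set of positive $\mu$-measure, there is $y\in\D$ whose solution exists for all negative times and satisfies
\begin{equation}\label{eq:exposed}
\limsup_{t\to\infty}\frac1t\log\abs{\phi_{-t}(y)-\phi_{-t}(z)}<0 .
\end{equation}
It is \emph{strongly exposed} if $y$ can be chosen so that this upper limit is also at most $-\lambda(\mu)$. We define $\Lambda_e\le\Lambda$ as in \eqref{eq:Lambda}, using only exposed measures.
\end{definition}

The measure on a hyperbolic equilibrium or periodic orbit is exposed exactly when the unstable manifold meets $\D$. If there is only one unstable direction, it is then strongly exposed.

\subsection{Zubov equation}

We begin with uniqueness. For a bounded open set $\Omega$, let $\partial_+\Omega\subseteq\partial\Omega$ be the set of first exit points of solutions that start in $\Omega$.

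\begin{theorem}\label{thm:unique}
Let Assumptions \ref{as:omega} and \ref{as:G} hold, and let $\Omega$ be a bounded open set containing the origin. Then $W$ is a viscosity solution of \eqref{eq:zubov} on $\R^n$. Let $u\in C(\bar\Omega)$ be any viscosity solution of \eqref{eq:zubov} on $\Omega$ with $u(0)=0$ and $u=W$ on $\partial_+\Omega$.
\begin{enumerate}
\item We have $u=W$ on $\Omega\cap\D$.
\item If $u>w_-$ on $\bar\Omega$, then $u=W$ on $\bar\Omega$. In particular, no restriction on $u$ is needed if $G$ has no negative zero.
\item The range in item 2 cannot be enlarged. For every $G$ with $w_->-\infty$, there are smooth $f,\omega$ and an interval $\Omega\subset\R$ for which infinitely many solutions satisfy $u\ge w_-$, $u(0)=0$, and $u=W$ on all of $\partial\Omega$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unique}. An interval that contains $0$ and on which $G$ decreases lies in $(w_-,\infty)$. Hence item~2 contains \cite[Theorem~2(1)]{liu}.

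For regularity we return to the nonlinearities of \cite{liu}.

\begin{assumption}\label{as:psi}
On $[0,1]$ we have $G(w)=(1-w)\psi(w)$, where $\psi$ is positive, Lipschitz, and $C^{r-1}$. We write $a=\psi(1)$.
\end{assumption}

The usual transforms $W=1-e^{-\alpha V}$ and $W=\tanh(\alpha V)$ have $a=\alpha$ and $a=2\alpha$, respectively. Define the \emph{order of smoothness}
\[
\sigma(W)=\sup\{s\in[0,\infty):\ s\le r,\ W\in C^s(\R^n)\}.
\]
We shall also vary the cost. Given $\eta_1,\dots,\eta_n\in C^r(\R^n)$ with compact support in $\D\setminus\{0\}$, put
\begin{equation}\label{eq:family}
\omega_\theta=\theta_0\,\omega+\sum_{i=1}^n\theta_i\eta_i,\qquad
\Theta=\{\theta\in\R^{n+1}:\ \omega_\theta>0\text{ on }\R^n\setminus\{0\}\}.
\end{equation}
The set $\Theta$ is open and contains $(1,0,\dots,0)$, and $\theta_0>0$ on it. Let $V_\theta$ and $W_\theta$ be the functions obtained from $\omega_\theta$. For this cost, $\Lambda$ and $\Lambda_e$ become $\Lambda/\theta_0$ and $\Lambda_e/\theta_0$.

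\begin{theorem}\label{thm:reg}
Let Assumptions \ref{as:omega}--\ref{as:psi} hold.
\begin{enumerate}
\item \textbf{(regularity)} $W\in C^s(\R^n)$ for every finite $s\in(0,r]$ with $s\Lambda<a$. If $r=1$ and $\omega$ is only locally Lipschitz, this remains true for $s<1$, and $W$ is locally Lipschitz on $\R^n$ when $\Lambda<a$.

\item \textbf{(sharpness for almost every cost)} Let $r\ge2$. There are $\eta_1,\dots,\eta_n$, supported in any prescribed neighborhood of the origin, such that for Lebesgue almost every $\theta\in\Theta$,
\[
\min\Big\{r,\frac{a\theta_0}{\Lambda}\Big\}\le\sigma(W_\theta)\le\min\Big\{r,\frac{a\theta_0}{\Lambda_e}\Big\}.
\]
In particular, $\sigma(W_\theta)=\min\{r,a\theta_0/\Lambda\}$ for almost every $\theta$ if $\Lambda_e=\Lambda$.

\item \textbf{(sharpness for a given cost)} Let $\mu\in\M$ be strongly exposed, with $L(\mu)>0$. Suppose that $a/L(\mu)$ is not an even integer, or that $\R^n\setminus\D$ has positive upper Lebesgue density at every point of $\supp\mu$. Then $\sigma(W)\le a/L(\mu)$.
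\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:reg}.

\begin{remark}
If $a>\Lambda$, then $W$ is a classical solution of \eqref{eq:zubov} on all of $\R^n$, even if $\partial\D$ is fractal. Away from $\partial\D$, neither this inequality nor the boundedness condition in Assumption~\ref{as:f} is needed, because compact subsets of $\D$ always have bounded forward orbits. The proofs then give $W\in C^r(\R^n\setminus\partial\D)$, and recover \cite[Theorem~2(2),(3)]{liu}.
\end{remark}

The next example shows that item~2 cannot hold for all $\theta$.

\begin{example}
Let $M>2$, let $\psi$ be smooth, and consider the planar system
\[
\dot x=-(1-\abs{x}^2)\,x+Mx_2\,(-x_2,x_1)^T,\qquad \omega(x)=\abs{x}^2 .
\]
Here $\D$ is the open unit disc, and $\M$ consists of the Dirac measures at $(\pm1,0)$, where $Df=\operatorname{diag}(2,\pm M)$. Both are exposed along the $x_1$-axis, so $\Lambda_e=\Lambda=M$. The radial equation gives $e^{-aV}=\max\{1-\abs{x}^2,0\}^{a/2}$, so $\sigma(W)=a/2$. Yet $\sigma(W_\theta)=a\theta_0/M$ for almost every $\theta$. An arbitrarily small change of the cost can therefore remove a large number of derivatives.
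\end{example}

When $\Lambda_e>0$, Theorem~\ref{thm:reg} shows that a fixed smooth $\psi$ gives finite smoothness for almost every cost. Assumption~\ref{as:G} allows a remedy.

\begin{proposition}\label{prop:smooth}
Let Assumptions \ref{as:omega} and \ref{as:f} hold. For any $\alpha>0$, let
\[
G(w)=\alpha(1-w)\big(1+\big|\log\abs{1-w}\big|\big),\qquad G(1)=0 .
\]
Then $W=1-\exp(1-e^{\alpha V})$ belongs to $C^r(\R^n)$, and Theorem~\ref{thm:unique} applies with $w_-=-\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:smooth}. Smoothing by composition with a flat function is a standard device in converse Lyapunov theory \cite{lsw}. The point here is that one explicit function works for all systems under consideration.

\section{Verification of the Hypotheses}

\subsection{Upper bounds on $\Lambda$}

The following criterion can be checked on any set known to contain $\partial\D$, without finding the invariant measures.

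\begin{proposition}\label{prop:lmi}
Let Assumptions \ref{as:omega} and \ref{as:f} hold. Let $P$ be a $C^1$ function with symmetric positive definite values, and let $\dot P$ be its derivative along $f$. If $L\ge0$ and
\[
\dot P+P\,Df+Df^TP\preceq2L\omega P\quad\text{on }\partial\D,
\]
then $\Lambda\le L$.
\end{proposition}

\begin{proof}
Let $\mu\in\M$, $x\in\supp\mu$, and $\xi(t)=D\phi_t(x)v$. The hypothesis gives
$\xi^TP(\phi_t(x))\xi\le e^{2LA_t(x)}v^TP(x)v$.
Since $P$ and $P^{-1}$ are bounded on $\supp\mu$, we get $\log\norm{D\phi_t}\le C+LA_t$ there. Integrate against $\mu$, divide by $t$, and let $t\to\infty$.
\end{proof}

The choice $P=I$ shows that $W\in C^k(\R^n)$ whenever $k\le r$ and $a>k\sup_{\partial\D}\norm{Df}/\omega$. For $k=1$ this is a condition of the type used for Lipschitz continuity in \cite{camilli,jones}. It is now needed only on $\partial\D$, and it yields continuous differentiability.

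\subsection{Equality of $\Lambda_e$ and $\Lambda$}

A \emph{basic set} is a compact, invariant, locally maximal hyperbolic set that is the forward limit set of one of its points. Examples are hyperbolic equilibria, hyperbolic periodic orbits, and suspended horseshoes. We use the standard properties of such sets \cite{fh}, and write $W^u(z)$ for the strong unstable manifold of a point $z$.

\begin{proposition}\label{prop:hyp}
Let Assumptions \ref{as:omega} and \ref{as:f} hold. Suppose that every solution on $\partial\D$ converges to one of finitely many disjoint basic sets $S_1,\dots,S_p$, each meeting $\partial\D$. Suppose that these sets form no cycles and that their stable and unstable manifolds intersect transversally. Then every $\mu\in\M$ is exposed, so $\Lambda_e=\Lambda$.
\end{proposition}

\begin{proof}
By Poincar\'e recurrence, each $\mu\in\M$ is carried by some $S_i$. Let $O_i=\{z\in S_i:W^u(z)\cap\D\ne\emptyset\}$. It suffices to prove $O_i=S_i$.

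The set $O_i$ is invariant. It is open in $S_i$, because $\D$ is open and local unstable manifolds vary continuously. Its complement $S_i'$ is thus compact and invariant, and contains $W^u(z)\cap S_i$ whenever it contains $z$. By local product structure, every orbit in $S_i$ that comes close enough to $S_i'$ converges to $S_i'$. Applying this to an orbit with forward limit set $S_i$ shows that $O_i$ is empty or equal to $S_i$.

We show that $O_i\ne\emptyset$ by induction along the acyclic order of connections. Take a small compact isolating neighborhood $N_i$ of $S_i$, and points of $\D$ converging to a point of $S_i$. Their solutions reach $\partial N_i$, and the first hitting times tend to infinity. A limit $y\in\bar\D\cap\partial N_i$ of the hitting points has its backward orbit in $N_i$. Hence $y\in W^u(z)$ for some $z\in S_i$. If $y\in\D$, we are done. Otherwise $y\in\partial\D$, so its solution converges to some $S_j$ below $S_i$, and $O_j=S_j$ by induction. By transversality and the inclination lemma, the forward orbit of $W^u(z)$ accumulates on the whole of $W^u(z')$ for some $z'\in S_j$. It therefore meets the open set $\D$, and so $z\in O_i$.
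\end{proof}

\section{Examples}

We apply the results to the two planar benchmarks on which \cite{liu} solves Zubov's equation. In both, $\omega(x)=\abs{x}^2$ and $\psi$ is smooth.

\begin{example}[Van der Pol equation]
For $\nu>0$, consider
\[
\dot x_1=-x_2,\qquad \dot x_2=x_1-\nu(1-x_1^2)x_2 .
\]
It is classical that $\D$ is the interior of a hyperbolic repelling limit cycle. So $\M$ has one element, which is strongly exposed, and the density condition in Theorem~\ref{thm:reg}(3) holds. Let $m$ be the time average of $x_1^2$ on the cycle. The positive Floquet exponent is the average of $\operatorname{div}f$, namely $\nu(m-1)$. Averaging the identity
\[
\frac{d}{dt}(x_1x_2)=x_1^2-x_2^2+\nu(1-x_1^2)x_1\dot x_1
\]
shows that $x_2^2$ also has average $m$. Hence
\[
\sigma(W)=\frac{2am}{\nu(m-1)} .
\]
In particular, $a\ge k\nu/2$ guarantees $W\in C^k(\R^2)$. If $a<\nu(m-1)/(2m)$, then $W$ is not Lipschitz on any open $\Omega\supset\bar\D$. No sequence with a common Lipschitz constant, as considered in \cite[Proposition~4(2)]{liu}, can then converge to $W$ on $\Omega$.
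\end{example}

\begin{example}[Two-machine power system]\label{ex:power}
With $\delta=\pi/3$, consider
\[
\dot x_1=x_2,\qquad \dot x_2=-\tfrac12x_2-\sin(x_1+\delta)+\sin\delta .
\]
The energy $E=\frac12x_2^2-\cos(x_1+\delta)-x_1\sin\delta$ satisfies $\dot E=-\frac12x_2^2$. Along a solution in $\D$ we have $\abs{x_2(t)}\le\max\{\abs{x_2(0)},4\}$, and $E$ stays between its value at the origin and its initial value. This bounds $x_1$, so Assumption~\ref{as:f} holds.

Ergodic measures with compact support lie in $\{x_2=0\}$, and hence sit at equilibria. Those on $\partial\D$ are among the saddles $(\pi/3+2\pi k,0)$, all of which have eigenvalues $\frac12$ and $-1$. Among these, $\omega$ is smallest at $p=(\pi/3,0)$.

The line $x_1=\pi/3$ splits $\{E<E(p)\}$ into two forward invariant parts, each containing one branch of the unstable manifold of $p$. The left part is bounded and its only equilibrium is the origin, so it lies in $\D$ by LaSalle's principle. The right part misses $\D$ and contains a small sector with vertex $p$. Thus $p\in\partial\D$, $\Lambda=9/(2\pi^2)$, and items 1 and 3 of Theorem~\ref{thm:reg} give
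\[
\sigma(W)=\frac{2\pi^2a}{9}.
\]
\end{example}

\section{Conclusions}

The smoothness of the solution of Zubov's equation across $\partial\D$ is governed by the ratio $\psi(1)/\Lambda$. This tells one how large $\psi(1)$ must be for a prescribed number of derivatives. Proposition~\ref{prop:smooth} gives an equation for which no such choice is needed.

Three questions remain open. We have not determined $\sigma(W)$ when $\Lambda_e<\Lambda$, which can happen in the presence of nontransversal saddle connections. We have not decided when the critical exponent itself is attained. Finally, our results concern orders of smoothness and not the size of the derivatives, so their effect on neural network training remains to be studied.

\appendix

\section{Proof of Proposition \ref{prop:V}}\label{app:V}

We use the following theorem of Schreiber \cite{schreiber}. Let $\phi_t$ be a continuous semiflow on a compact metric space $X$. Let $F_t(x)$ be continuous in $(t,x)$ and satisfy $F_{t+u}\le F_t+F_u\circ\phi_t$. Then
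\begin{equation}\label{eq:schreiber}
\lim_{t\to\infty}\frac1t\max_XF_t=\sup_{\mu\text{ ergodic}}\ \lim_{t\to\infty}\frac1t\int F_t\,d\mu .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:V}]
Let $K'$ be an open ball containing $K$ and the origin, and let $X\subseteq\bar\D$ be the closure of the forward orbit of $K'\cap\D$. The set $X$ is compact and forward invariant. By Poincar\'e recurrence, an ergodic measure on $X$ is either the Dirac measure at the origin or an element of $\M$. Define $\Lambda_K$ by \eqref{eq:Lambda}, using only measures supported in $X$. It is finite because $Df$ is bounded on $X$ and $\omega\ge c>0$ on $\partial\D$.

Fix $L>\Lambda_K$ and apply \eqref{eq:schreiber} to $F_t=\log\norm{D\phi_t}-LA_t$. The measure at the origin has negative growth rate, since $Df(0)$ is Hurwitz. Every other ergodic measure has rate
$\lambda(\mu)-L\bar\omega(\mu)\le-c(L-\Lambda_K)$.
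Hence there is $\kappa>0$ such that the case $k=1$ of
\begin{equation}\label{eq:Dphi}
\norm{D^k\phi_t(x)}\le C_k\,e^{-\kappa t}e^{kLA_t(x)},\qquad x\in X,\ t\ge0,
\end{equation}
holds.

Let $2\le k\le r$, and assume \eqref{eq:Dphi} for all lower orders. Differentiating \eqref{eq:sys} $k$ times and using variation of constants gives
\[
D^k\phi_t(x)=\int_0^tD\phi_{t-u}(\phi_u(x))\,R_k(u)\,du .
\]
Here $R_k(u)$ is a finite sum of terms $D^jf(\phi_u(x))[D^{k_1}\phi_u(x),\dots,D^{k_j}\phi_u(x)]$ with $j\ge2$, $k_i\ge1$, and $\sum k_i=k$. Therefore $\norm{R_k(u)}\le Ce^{-2\kappa u}e^{kLA_u(x)}$. Since $A_t(x)\ge A_u(x)$, we also have
\[
\norm{D\phi_{t-u}(\phi_u(x))}\le C_1e^{-\kappa(t-u)}e^{kL(A_t(x)-A_u(x))}.
\]
Multiplying these bounds and integrating proves \eqref{eq:Dphi}.

For $x\in K'\cap\D$, the chain rule and $A_t\le V$ now give
\[
\norm{D^k(\omega\circ\phi_t)(x)}\le Ce^{-\kappa t}e^{kLV(x)} .
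\]
As $V$ is locally bounded on $\D$, we may differentiate under the integral that defines $V$. This proves $V\in C^r(\D)$ and \eqref{eq:DV}.

Suppose that $\omega$ is only locally Lipschitz. The case $k=1$ of \eqref{eq:Dphi} is unaffected. For $x,x'$ in a closed ball $Q\subset K'\cap\D$, it gives
\[
\abs{\omega(\phi_t(x))-\omega(\phi_t(x'))}\le Ce^{-\kappa t}e^{L\max_QV}\abs{x-x'} .
\]
Integrate in $t$ and shrink $Q$ to its center.
\end{proof}

\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

Let $h\in C(\Omega)$. A function $u\in C(\Omega)$ is a viscosity solution of $-h-Du\cdot f=0$ if, for every $\zeta\in C^1(\Omega)$, the quantity $-h-D\zeta\cdot f$ is nonpositive at local maxima of $u-\zeta$ and nonnegative at local minima. Equation \eqref{eq:zubov} is the case $h=\omega G(u)$. The following lemma is known \cite[Section~II.5]{bardi}, and we include the short proof.

\begin{lemma}\label{lem:char}
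A function $u\in C(\Omega)$ is a viscosity solution of $-h-Du\cdot f=0$ if and only if $\frac{d}{dt}u(\gamma(t))=-h(\gamma(t))$ for every solution $\gamma$ of \eqref{eq:sys} in $\Omega$.
\end{lemma}

\begin{proof}
For sufficiency, differentiate $u-\zeta$ along the solution through a local extremum.

For necessity, put $v(t)=u(\gamma(t))+\int_0^th\circ\gamma$. Suppose that $v-\zeta$ has a strict local maximum at $t_0$, where $\zeta$ is a $C^1$ function of $t$. Maximize
\[
u(x)+\int_0^th\circ\gamma-\zeta(t)-\frac{\abs{x-\gamma(t)}^2}{2\eps}
\]
over a small compact neighborhood of $(\gamma(t_0),t_0)$. As $\eps\to0$, the maximizers $(x_\eps,t_\eps)$ converge to $(\gamma(t_0),t_0)$, and $\abs{x_\eps-\gamma(t_\eps)}^2/\eps\to0$. With $p=(x_\eps-\gamma(t_\eps))/\eps$, maximality in $x$ and in $t$ gives
\[
h(x_\eps)+p\cdot f(x_\eps)\ge0,\qquad
\zeta'(t_\eps)=h(\gamma(t_\eps))+p\cdot f(\gamma(t_\eps)).
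\]
Subtracting and using the Lipschitz continuity of $f$, we get $\zeta'(t_0)\ge0$. So $v'\ge0$ in the viscosity sense, which for a continuous function of one variable means that $v$ is nondecreasing. The same argument with minima shows that $v$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
We have $\beta'=G(\beta)$ and $G(1)=0$, and $\D$ and its complement are invariant. So $W$ is a viscosity solution by Lemma~\ref{lem:char}.

Fix $x\in\Omega$, let $\tau\le\infty$ be its exit time from $\Omega$, and put $w(t)=u(\phi_t(x))$. The lemma gives
\begin{equation}\label{eq:ode}
\dot w=-\omega(\phi_t(x))\,G(w),\qquad 0\le t<\tau .
\end{equation}
If $\tau<\infty$, then $w$ is continuous at $\tau$ and $w(\tau)=W(\phi_\tau(x))$.

(1) Let $x\in\D$. Take $T=\tau$ if $\tau<\infty$, and any large $T$ otherwise. In both cases $w(T)\in(w_-,1)$. Going backward from $T$, as long as $w$ stays in this interval,
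\[
B(w(t))=B(w(T))+A_T(x)-A_t(x).
\]
Since $B$ is increasing and tends to infinity at $1$, this identity keeps $w$ in a compact subset of $(w_-,1)$. It therefore holds down to $t=0$, giving $B(u(x))=B(w(T))+A_T(x)$. If $\tau<\infty$, the right side is $V(\phi_\tau(x))+A_\tau(x)=V(x)$. Otherwise it tends to $V(x)$ as $T\to\infty$, because $w(T)\to u(0)=0$. Hence $u(x)=W(x)$.

(2) Let $x\notin\D$, and suppose $u(x)\ne1$. Along the orbit, $\omega\ge c>0$. By \eqref{eq:ode} and $u>w_-$, the function $w$ increases if $w(0)>1$ and decreases if $w(0)<1$. It never reaches $1$, so $\tau=\infty$. Moreover, $w$ stays in $[w(0),\max_{\bar\Omega}u]$ or in $[\min_{\bar\Omega}u,w(0)]$, respectively. On that interval $\abs{G}$ has a positive lower bound. Then \eqref{eq:ode} makes $w$ unbounded, a contradiction. So $u=W$ on $\Omega$, and on $\bar\Omega$ by continuity.

(3) Take $f(x)=-\sin\pi x$, $\omega(x)=x^2$, and $\Omega=(-4,4)$, so that $\D=(-1,1)$. Let $H$ be any primitive of $-\omega/f$ on $(1,2)\cup(2,3)$. Then $H\to+\infty$ at $1$ and $3$, and $H\to-\infty$ at $2$. If $B$ is bounded below, extend $\beta$ to $\R$ by the constant $w_-$. In either case $\beta'=G(\beta)$ on $\R$, and $\beta\to w_-$ at $-\infty$. Set $u=\beta\circ H$ on $(1,2)\cup(2,3)$, $u(2)=w_-$, and $u=W$ elsewhere. This function is continuous and satisfies \eqref{eq:ode} along every solution. By Lemma~\ref{lem:char} it is a viscosity solution. Adding constants to $H$ gives infinitely many.
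\end{proof}

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

Let $U=e^{-aV}$, so that $U=0$ exactly outside $\D$. Then $U=\Gamma\circ W$, where
\[
\Gamma(w)=e^{-aB(w)}=(1-w)\exp\Big(-\int_0^wb\Big),\qquad b(w)=\frac{a-\psi(w)}{(1-w)\psi(w)} .
\]
The function $b$ is bounded, and it is $C^{r-2}$ on $[0,1]$ when $r\ge2$. Hence $\Gamma'=-(a/\psi)\exp(-\int_0^wb)$ is negative and $C^{r-1}$, so $\Gamma$ is a $C^r$ diffeomorphism of $[0,1]$. It therefore suffices to prove all statements for $U$ in place of $W$.

\subsection*{Proof of item 1}

Fix a closed ball $K$. We use only the inequality $s\Lambda_K<a$. Choose $L>\Lambda_K$ with $p:=a/L>s$, and put $R=e^{-LV}$, so that $U=R^p$.

By Proposition~\ref{prop:V}, the pointwise Lipschitz constant of $R$ on $K\cap\D$ is bounded by some $M>0$. Since $R$ is continuous and vanishes outside $\D$, it is $M$-Lipschitz on $K$. (Split a segment at its first and last points outside $\D$.) So $U$ is H\"older of order $\min\{1,p\}$ on $K$. This settles the case of a Lipschitz cost.

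Now let $\omega\in C^r$. By \eqref{eq:DV} and the chain rule,
\begin{equation}\label{eq:DU}
\norm{D^kU}\le CR^{p-k}\quad\text{on }K\cap\D
\end{equation}
for each integer $0\le k\le r$. Let $m=\lfloor s\rfloor$. For $k\le m$, the extension of $D^kU$ by zero outside $\D$ is continuous on $K$. For $k<m$ and $z\in K\setminus\D$, we have $\norm{D^kU(x)}\le C\abs{x-z}^{p-k}$ with $p-k>1$. So this extension is differentiable at $z$, with derivative zero. Hence $U$ is $C^m$ in the interior of $K$.

Suppose $\gamma=s-m>0$. Then $m+1\le r$. Since $R\le1$, \eqref{eq:DU} gives $\norm{D^mU}\le CR^\gamma$ and $\norm{D^{m+1}U}\le CR^{\gamma-1}$ on $K\cap\D$. Take $x,x'\in K$ with $R(x)\ge R(x')$. If $R(x)\le2M\abs{x-x'}$, the first bound gives
$\norm{D^mU(x)-D^mU(x')}\le C\abs{x-x'}^\gamma$.
Otherwise $R\ge R(x)/2$ on the segment from $x$ to $x'$, and the second bound gives
\[
\norm{D^mU(x)-D^mU(x')}\le CR(x)^{\gamma-1}\abs{x-x'}\le C\abs{x-x'}^\gamma .
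\]
Thus $U$ is $C^s$ in the interior of $K$. \qed

\subsection*{Proof of item 2}

The lower bound is item 1 applied to $\omega_\theta$. For the upper bound, we first construct the functions $\eta_i$.

Let $N\subset\D$ be a sublevel set of a quadratic Lyapunov function for $Df(0)$. Take it inside the prescribed neighborhood, and so small that this function has negative derivative along $f$ on $N\setminus\{0\}$. Then $N$ is forward invariant. The orbit of each $x\in\D\setminus\{0\}$ crosses $\partial N$ exactly once, transversally, at a point $\pi(x)$, and the map $\pi$ is $C^r$. Fix $\chi\in C_c^\infty((0,1))$ with $\int\chi=1$. Define
\[
\eta_i(\phi_t(x))=\chi(t)\,x_i\quad(x\in\partial N,\ t>0),\qquad \eta_i=0\ \text{ elsewhere}.
\]
On $\D\setminus N$ we then have
\begin{equation}\label{eq:Xi}
U_\theta:=e^{-aV_\theta}=e^{-a\,\theta\cdot\Xi},\qquad \Xi=(\Xi_0,\dots,\Xi_n)=(V,\pi_1,\dots,\pi_n).
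\end{equation}
The kernel of $D\pi$ is spanned by $f$, and $DV\cdot f\ne0$. So $\Xi$ is an immersion.

Let $g=f/\omega$, a $C^2$ vector field on $\R^n\setminus\{0\}$, and let $g_t$ be its local flow. On $\D\setminus\{0\}$, wherever $g_t$ is defined,
\begin{equation}\label{eq:shift}
V\circ g_t=V-t,\qquad \pi\circ g_t=\pi .
\end{equation}
The next lemma finds short segments in $\D$ that $g_t$ stretches at almost the rate $L(\mu)$.

\begin{lemma}\label{lem:segment}
Let $\mu\in\M$ be exposed, with $L=L(\mu)>0$. There is $y\in\D\setminus N$, with a bounded backward orbit $y_t=g_{-t}(y)$, $t\ge0$, that has the following property. For every $\eps>0$ and all large $t$ there is a unit vector $v$ such that, with $\rho=e^{-(L+8\eps)t}$, the map $g_t$ is defined on the segment $\{y_t+\xi v:0\le\xi\le\rho\}$ and
\[
\max_{0\le\xi\le\rho}\abs{g_t(y_t+\xi v)-y}\le e^{-\eps t},\qquad
\abs{g_t(y_t+\rho v)-y}\ge e^{-9\eps t}.
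\]
\end{lemma}

\begin{proof}
\emph{Step 1: change of time.} The measure $\tilde\mu=\omega\mu/\bar\omega(\mu)$ is invariant and ergodic for $g_t$ \cite{cfs}, and has the same null sets as $\mu$. Let $\tilde\lambda$ be its top Lyapunov exponent. We have $g_u(x)=\phi_t(x)$ when $u=A_t(x)$. Differentiating at fixed $u$ gives
\[
Dg_u(x)=D\phi_t(x)-g(\phi_t(x))\int_0^tD\omega(\phi_p(x))\,D\phi_p(x)\,dp .
\]
By the ergodic theorems of Birkhoff and Kingman, $\tilde\lambda\le\max\{\lambda(\mu),0\}/\bar\omega(\mu)$. Exchanging the roles of $f$ and $g$ gives $\lambda(\mu)\le\bar\omega(\mu)\max\{\tilde\lambda,0\}$. Since $\lambda(\mu)>0$, it follows that $\tilde\lambda=L$.

\emph{Step 2: a typical orbit on $\partial\D$.} For $z\in\supp\mu$, write $z_t=g_{-t}(z)$ and $Z(u,t)=Dg_{t-u}(z_t)$, where $0\le u\le t$. We claim that, for almost every $z$ and every $\eps>0$,
\begin{equation}\label{eq:Z}
\norm{Z(0,t)}=e^{Lt+o(t)},\qquad \norm{Z(u,t)}\le C_\eps\,e^{\eps t}e^{(L+\eps)(t-u)} .
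\end{equation}
The first relation is Kingman's theorem for the reversed flow. For the second, let
\[
h(x)=\log\sup_{u\ge0}\norm{Dg_u(x)}e^{-(L+\eps)u}.
\]
This function is finite almost everywhere, and $\abs{h\circ g_u-h}\le C$ for $\abs{u}\le1$. Birkhoff's theorem for $h\circ g_{-1}-h$ shows that $h(z_t)/t$ converges almost everywhere. It tends to zero in measure by invariance, so the limit is zero. This gives the second relation. It suffices to use countably many $\eps$.

Choose $z$ satisfying \eqref{eq:Z} and $y\in\D$ satisfying \eqref{eq:exposed}. The difference of the two clocks,
$\int_0^t[\omega(\phi_{-p}(y))-\omega(\phi_{-p}(z))]\,dp$,
converges exponentially fast. Property \eqref{eq:Z} is preserved along orbits. After moving $y$ and $z$ backward by suitable times, we may therefore assume that $y\notin N$ and
\[
\abs{y_t-z_t}\le Ce^{-c_0t}\quad(t\ge0)
\]
for some $c_0>0$. In particular, $Dg$ and $D^2g$ are bounded on a uniform neighborhood of both backward orbits.

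\emph{Step 3: the linearization along $y_t$.} Put $Y(u,t)=Dg_{t-u}(y_t)$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
Y(u,t)=Z(u,t)+\int_u^tZ(u,p)\,[Dg(y_p)-Dg(z_p)]\,Y(p,t)\,dp .
\end{equation}
Let $\eps<c_0$. The function $\ell(u)=\norm{Y(u,t)}e^{-(L+\eps)(t-u)}$ satisfies
\[
\ell(u)\le Ce^{\eps t}+C\int_u^te^{(\eps-c_0)p}\ell(p)\,dp .
\]
Gronwall's inequality yields, with a new constant,
\begin{equation}\label{eq:Yup}
\norm{Y(u,t)}\le C_\eps\,e^{\eps t}e^{(L+\eps)(t-u)} ,
\end{equation}
and this then holds for larger $\eps$ too. Inserting \eqref{eq:Yup} into \eqref{eq:duhamel}, we obtain for $\eps<c_0$
\[
\norm{Y(u,t)-Z(u,t)}\le Ce^{L(t-u)+2\eps t-c_0u}.
\]
Take $u=\delta t$ with $0<\delta<1$, and $\eps<c_0\delta/2$. The right side is then exponentially smaller than
\[
\norm{Z(\delta t,t)}\ge\frac{\norm{Z(0,t)}}{\norm{Z(0,\delta t)}}=e^{L(1-\delta)t+o(t)} .
\]
So $\norm{Y(\delta t,t)}\ge e^{L(1-\delta)t+o(t)}$. Also $\norm{Y(0,t)}\ge e^{-M\delta t}\norm{Y(\delta t,t)}$, where $M=\sup_p\norm{Dg(y_p)}$. Since $\delta$ is arbitrary,
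\begin{equation}\label{eq:Ylow}
\norm{Y(0,t)}\ge e^{Lt+o(t)} .
\end{equation}

\emph{Step 4: the nonlinear estimate.} Fix $\eps>0$. Choose a unit vector $v$ with $\abs{Y(0,t)v}=\norm{Y(0,t)}$. For $0\le\xi\le\rho$, let $d(u)=g_{t-u}(y_t+\xi v)-y_u$. While $d$ is small,
\begin{equation}\label{eq:nonlin}
d(u)=\xi\,Y(u,t)v+\int_u^tY(u,p)\,O(\abs{d(p)}^2)\,dp .
\end{equation}
Put $J(u)=C_\eps\rho\,e^{\eps t}e^{(L+\eps)(t-u)}$, so that $J(u)\le C_\eps e^{-6\eps t}$. By \eqref{eq:Yup}, the first term in \eqref{eq:nonlin} has norm at most $J(u)$. If $\abs{d}\le2J$ on $[u,t]$, then $\abs{d(p)}^2\le Ce^{-6\eps t}J(p)$ there, and the integral has norm at most $Cte^{-5\eps t}J(u)$. For large $t$ this is less than $J(u)$.

By continuation from $u=t$, the solution exists and satisfies $\abs{d}\le2J$ on all of $[0,t]$. Thus $\abs{d(0)}\le2C_\eps e^{-6\eps t}$, which gives the first assertion. For $u=0$ and $\xi=\rho$, the first term in \eqref{eq:nonlin} has norm at least $e^{-8\eps t+o(t)}$ by \eqref{eq:Ylow}. The integral has norm at most $Cte^{-11\eps t}$. This gives the second assertion.
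\end{proof}

We now finish the proof of item 2. Fix $\mu$, $L$, and $y$ as in the lemma, and a noninteger $s\in(0,r)$. Let $m=\lfloor s\rfloor$. Let $K$ be a closed ball containing all points within distance $1$ of $\{y_t:t\ge0\}$. We claim that
\[
\mathcal E=\{\theta\in\Theta:\ a\theta_0<sL,\ U_\theta\in C^s(K)\}
\]
has Lebesgue measure zero. The function $U_\theta(x)$ is continuous in $\theta$ for each $x$. By the Arzel\`a--Ascoli theorem, the sets $\{\theta:\norm{U_\theta}_{C^s(K)}\le j\}$ are therefore closed in $\Theta$. So $\mathcal E$ is a Borel set.

For large $t$, the map $g_t$ sends the segment of Lemma~\ref{lem:segment} close to $y$. Hence the segment lies in $\D\setminus N$. By \eqref{eq:shift},
\[
\Delta(\xi):=\Xi(y_t+\xi v)-\Xi(y_t)=\Xi(g_t(y_t+\xi v))-\Xi(y).
\]
Thus $\max_\xi\abs{\Delta(\xi)}\to0$ as $t\to\infty$. Since $\Xi$ is an immersion at $y$, some index $i\in\{0,\dots,n\}$ satisfies
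\begin{equation}\label{eq:gap}
\abs{\Delta_i(\rho)}\ge c\,e^{-9\eps t}.
\end{equation}
There are finitely many indices. We can therefore fix one $i$ such that, for arbitrarily small $\eps$, inequality \eqref{eq:gap} holds for arbitrarily large $t$. We show that each line parallel to the $\theta_i$-axis contains at most $m+1$ points of $\mathcal E$. The claim then follows from Fubini's theorem.

Suppose that $\theta^0,\dots,\theta^{m+1}\in\mathcal E$ are distinct and differ only in coordinate $i$. Take $\eps$ and a large $t$ for which \eqref{eq:gap} holds. The Taylor polynomials of degree $m$ at $\xi=0$ of the $m+2$ functions $\xi\mapsto U_{\theta^k}(y_t+\xi v)$ are linearly dependent. So there are numbers $c_k$ with $\max_k\abs{c_k}=1$ such that
\begin{equation}\label{eq:dependent}
\Big|\sum_{k=0}^{m+1}c_k\,U_{\theta^k}(y_t+\xi v)\Big|\le C\rho^s,\qquad 0\le\xi\le\rho,
\end{equation}
with $C$ independent of $t$. By \eqref{eq:Xi},
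\[
U_{\theta^k}(y_t+\xi v)=U_{\theta^k}(y_t)\,e^{-a\theta^k_i\Delta_i(\xi)}\exp\Big(-a\sum_{l\ne i}\theta^k_l\Delta_l(\xi)\Big).
\]
The last factor does not depend on $k$, and it is at least $\frac12$ for large $t$.

Put $h=\Delta_i(\rho)/(m+1)$, $q_k=e^{-a\theta_i^kh}$, and $d_k=c_kU_{\theta^k}(y_t)$. By the intermediate value theorem, $\Delta_i$ takes each of the values $0,h,\dots,(m+1)h$. At these points \eqref{eq:dependent} gives
\[
\Big|\sum_kd_k\,q_k^{\,j}\Big|\le C\rho^s,\qquad j=0,\dots,m+1 .
\]
The nodes $q_k$ are bounded, and their mutual distances are at least $c\abs{h}$. The Lagrange polynomials $\prod_{l\ne k}(q-q_l)/(q_k-q_l)$ therefore have coefficients of size at most $C\abs{h}^{-(m+1)}$. Combining the last inequalities with these coefficients yields
\[
\max_k\abs{d_k}\le C\abs{h}^{-(m+1)}\rho^s\le Ce^{(9(m+1)\eps-sL)t}.
\]
On the other hand, \eqref{eq:Xi} and \eqref{eq:shift} give $U_{\theta^k}(y_t)=U_{\theta^k}(y)e^{-a\theta_0^kt}$. Hence
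\[
\max_k\abs{d_k}\ge c\exp\big(-at\max_k\theta_0^k\big).
\]
Letting $t\to\infty$ and then $\eps\to0$, we get $sL\le a\max_k\theta_0^k$. This contradicts the definition of $\mathcal E$ and proves the claim.

If $\Lambda_e=0$, the upper bound is trivial. Otherwise choose countably many exposed measures whose values $L(\mu)>0$ have supremum $\Lambda_e$. Every $\theta$ with $\sigma(W_\theta)>a\theta_0/\Lambda_e$ belongs to the set $\mathcal E$ of one of these measures and some noninteger rational $s$. Such $\theta$ therefore form a null set. \qed

\subsection*{Proof of item 3}

Write $\lambda=\lambda(\mu)$, $\bar\omega=\bar\omega(\mu)$, $q=a\bar\omega/\lambda$, and $m=\lfloor q\rfloor$. Suppose $\sigma(W)>q$. Then $U\in C^s(\R^n)$ for some $s\in(q,m+1)$.

Call $z\in\supp\mu$ \emph{typical} if the forward and backward time averages of $\omega$ along its orbit equal $\bar\omega$, and $t^{-1}\log\norm{D\phi_t(z)}\to\lambda$. Typical points form an invariant set of full measure. We claim that all derivatives of $U$ of order at most $m$ vanish at such a point $z$.

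We have $U(z)=0$. Suppose that $k\in\{1,\dots,m\}$ is the least order with $D^kU(z)\ne0$. Near $z$ we have $U\circ\phi_t=e^{aA_t}U$, and $\phi_t$ is a local diffeomorphism. Comparing the lowest-order Taylor terms gives
\[
D^kU(\phi_t(z))\,[D\phi_t(z)v]^k=e^{aA_t(z)}P(v),\qquad P(v):=D^kU(z)[v]^k .
\]
Choose $v$ with $P(v)\ne0$. Since $D^kU$ is bounded on $\supp\mu$, letting $t\to\infty$ gives $a\bar\omega\le k\lambda$. So $k\ge q$, and hence $k=q$.

Now $0\le U(z+v)=P(v)/k!+o(\abs{v}^k)$. Thus $P$ is a nonzero, nonnegative, homogeneous polynomial. Its degree $q$ is even, and it is positive in almost every direction. It follows that $\{U=0\}=\R^n\setminus\D$ has density zero at $z$. This contradicts the hypothesis and proves the claim.

Choose a typical $z$ and a point $y\in\D$ as in the definition of strong exposure. Taylor's formula at the typical points $\phi_{-t}(z)$ gives
\[
U(\phi_{-t}(y))\le C\abs{\phi_{-t}(y)-\phi_{-t}(z)}^s\le e^{-s\lambda t+o(t)} .
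\]
We also have
\[
U(\phi_{-t}(y))=U(y)\exp\Big(-a\int_0^t\omega(\phi_{-u}(y))\,du\Big)=e^{-a\bar\omega t+o(t)} .
\]
Therefore $s\lambda\le a\bar\omega$, that is, $s\le q$. This is a contradiction. \qed

\section{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

\begin{proof}
The function $G$ is continuous, positive on $(-\infty,1)$, and negative on $(1,\infty)$. For $0\le w<1$ we have $B(w)=\alpha^{-1}\log(1-\log(1-w))$. So Assumption~\ref{as:G} holds, $w_-=-\infty$, and $\beta(t)=1-\exp(1-e^{\alpha t})$ for $t\ge0$.

Fix a closed ball $K$ and an integer $1\le k\le r$. Since $\Lambda_K$ is finite, we can choose a number $a>k\Lambda_K$. The proof of Theorem~\ref{thm:reg}(1) shows that $U=e^{-aV}$ is $C^k$ in the interior of $K$; that argument does not involve $G$. Finally, $W=1-F\circ U$, where $F(u)=\exp(1-u^{-\alpha/a})$ and $F(0)=0$. The function $F$ is $C^\infty$ on $[0,1]$. As $K$ and $k$ were arbitrary, $W\in C^r(\R^n)$.
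\end{proof}

\end{document}
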